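# Rock, Paper, Scissors, and the Price of Dynamite

Claude

*Autonomous unpublished manuscript*

### How Much of a New Move's Value Can Be Collected per Use

## Abstract

We ask how much of a new move's value its seller can collect by charging for each use. The seller offers Dynamite to one of two competitors in a balanced win-draw-lose game with $n$ moves. If free Dynamite makes no opposing move obsolete, the seller collects the entire value, however rarely Dynamite is played. In Lohn's one-to-one game, where Dynamite's wins are consecutive, the seller always collects more than a quarter, and that constant is sharp. If the wins can be placed anywhere in that game, the worst-case share is $(1+o(1))/\ln n$. Over all balanced games with at most $n$ moves, it is of order $1/(n\log n)$. That order is reached in regular tournaments by a Dynamite that loses to one move, draws against two, and defeats all others. In a regular tournament, a Dynamite with one loss and no draws always yields more than a quarter.

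## 1 Introduction

Suppose the child who brings Dynamite to the playground rents it out instead of playing. She could ask for one payment up front, or she could ask for a coin every time it is thrown. Companies that sell AI face the same choice between subscriptions and metered access.

Lohn [1] recently used Rock-Paper-Scissors with Dynamite to model disruptive technology. In that model, Dynamite is seldom played, and much of its value comes from the adjustments it forces on the opponent. Lohn warns that low usage could defeat per-use pricing, and separately finds that Dynamite can make undominated moves obsolete. The model contains no price, however, and a price changes how both competitors play. We add one and ask what share of the value the seller can collect. The answer connects the two observations: any shortfall requires obsolescence.

Economists have long compared fees with royalties for innovations that reduce production costs [2]. In network pricing, a single price collects a share of the buyer's possible savings that is inversely logarithmic in the number of priced items [3, 4]. Our inequality (1) is a version of that argument. Kovařík, Oesterheld, and Conitzer [5] add a costly simulation move to a game and show that its equilibria can have exponentially many breakpoints as the cost varies. Hansen et al. [6], building on [7, 8], show that win-lose games can require probabilities as small as $n^{-\Omega(n)}$. Neither fact makes the seller's share small. For that, revenue must be low at every price simultaneously. To our knowledge, this share has not been determined before for the games considered here.

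### 1.1 Summary of Results

Throughout, one competitor can buy Dynamite and the other is denied it. The original game is balanced, so uniform play is its only equilibrium, and Dynamite has more wins than losses.

- Rare use alone costs the seller nothing. If no opposing move becomes obsolete, a per-use price collects as much as the best flat fee (Theorem 1).
- In one-to-one competitions, the share depends on where Dynamite's wins are placed.
  - For the arrangement solved in [1], it exceeds $1/4$ and can approach $1/4$ (Theorem 2).
  - For the worst arrangement, it is $(1+o(1))/\ln n$ (Theorem 3).
- In many-to-many competitions, which we model as regular tournaments, two draws can be decisive.
  - If Dynamite loses to one move and defeats the rest, the share exceeds $1/4$ (Theorem 4).
  - With one loss and two draws, it can be $O(1/(n\log n))$. No balanced game is worse by more than a constant factor (Theorem 5).

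## 2 Dynamite for Sale

Start with three moves and a Dynamite that defeats Rock and Paper but loses to Scissors. A win pays $1$, a loss pays $-1$, and each throw of Dynamite costs $c$. Table 1 gives an equilibrium for $0\le c\le 1/3$.

**Table 1.** The holder pays the price, but it is the opponent whose strategy changes.

| | Scissors | Rock | Paper | Dynamite |
|---|---|---|---|---|
| Dynamite-holder | $2/9$ | $4/9$ | $0$ | $1/3$ |
| Dynamite-denied | $4/9-c/3$ | $2/9+c/3$ | $1/3$ | unavailable |

The holder nets $1/9-c/3$ per round. At $c=1/3$ the seller earns $1/9$, which is everything that free Dynamite is worth. The holder does not economize, because the opponent would exploit any reduction in usage.

## 3 Dynamite and Demand

### 3.1 Defining the Market

A *balanced game* is an $n\times n$ payoff matrix $A$ with entries in $\{-1,0,1\}$, zero row and column sums, and rank $n-1$. Its value is zero and its only equilibrium is uniform play. There are two main examples.

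- In the *one-to-one* game, move $a_i$ defeats $b_i$, loses to $b_{i+1}$, and otherwise draws. Indices are taken modulo $n$.
- A *many-to-many* game is a regular tournament. The matrix is skew-symmetric, its row sums are zero, and its only zeros are on the diagonal. The rank condition is automatic, because its principal minors of order $n-1$ are odd.

Dynamite is an extra row $d\in\{-1,0,1\}^n$. Let $k$ be its number of draws plus twice its number of losses, which agrees with the parameter $k$ in [1]. Against uniform play it earns $\bar d=1-k/n$. We assume $k<n$, since otherwise it is worthless.

The seller posts a price $c\ge0$ that both competitors see. The payment depends only on the holder's move, so crediting it to the opponent would change no best reply [9]. The equilibria are therefore those of the zero-sum game with extra row $d-c\mathbf 1$.

Let $V(c)$ be the value of that game. Then $v=V(0)$ is the largest flat fee the holder would pay. Let $p(c)$ be the largest probability of Dynamite in an equilibrium. This breaks ties in the seller's favor, which an arbitrarily small discount would also do. The best revenue and the *seller's share* are

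$$R=\max_{c>0}\,c\,p(c),\qquad \sigma=R/v .$$

### 3.2 Rarely Played, Fully Paid

Let $p_0$ be the smallest equilibrium usage of free Dynamite, and put $\Gamma=p_0\bar d/v$. This compares the holder's payoff against an opponent who still plays uniformly with the payoff against one who has adapted.

**Theorem 1.** *In a balanced game with $k<n$, we have $0<\sigma\le1$ and*

$$\sigma e^{1/\sigma-1}\le\Gamma. \tag{1}$$

*Moreover, $\sigma=1$ if and only if the holder has an optimal strategy at price zero to which every opposing move is a best reply. In particular, $\sigma=1$ if the opponent plays every move in some equilibrium at price zero.*

The proof is in Appendix A. The left side of (1) decreases in $\sigma$, so an upper bound on $\Gamma$ gives a lower bound on the share. For large $\Gamma$, that bound is $(1-o(1))/\ln\Gamma$.

## 4 Pricing in an Expanded One-to-One Competition

### 4.1 Consecutive Wins

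The Dynamite solved in [1] loses to $b_1$, draws against $b_2,\dots,b_{k-1}$, and defeats $b_k,\dots,b_n$. Appendix B extends that solution to every price.

**Theorem 2.** *For this Dynamite in the one-to-one game, with $2\le k<n$ and $0\le c\le\bar d$,*

$$V(c)=\max_{k\le m\le n}\ \frac{2}{k(m-k+2)}\Big(1-\frac km-c\Big). \tag{2}$$

*The share always exceeds $1/4$. If $k\to\infty$ and $n/k\to\theta\in(1,\infty]$, then*

$$\sigma\to\max\{1/\theta,\ 1/4\}.$$

*The best price tends to $1-1/\theta$ if $\theta<4$, and to $1/4$ if $\theta>4$.*

As the price rises, so does the maximizing $m$. Obsolete moves return to play and Dynamite's usage falls. For $\theta<4$, the seller does best by charging so much that the opponent returns to uniform play. As $\theta$ passes $4$, the best price drops abruptly from $3/4$ to $1/4$.

When $n=k+1$, Dynamite is played with probability only $2/(3k)$, yet the seller collects its whole value.

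### 4.2 Scattered Wins

The guarantee of a quarter does not survive a rearrangement of Dynamite's wins.

**Theorem 3.** *In the one-to-one game, every Dynamite with $k<n$ has $\Gamma\le k+1$. Hence $\sigma\ge(1-o(1))/\ln k$ as $k\to\infty$. For every large $n$, some Dynamite with exactly one loss and $n/2\le k<n$ has $\sigma=(1+o(1))/\ln n$.*

Appendix C spaces the wins so that, over a wide range, doubling the price roughly halves the usage. The value is spread across many prices, and the seller can choose only one of them.

## 5 Pricing in Expanded Many-to-Many Competitions

### 5.1 Dynamite Without Draws

**Theorem 4.** *In a many-to-many game with $n\ge3$, a Dynamite that loses to one move and defeats all others has $\sigma>1/4$.*

*Proof.* Call the move that defeats Dynamite Scissors, and call the moves that defeat Scissors the Rocks. Let the holder play Dynamite with probability $3/9$, Scissors with probability $2/9$, and an optimal strategy of the subgame among the Rocks with probability $4/9$.

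This earns $4/9-3/9$ against Scissors, at least $3/9-2/9$ against a Rock, and at least $3/9+2/9-4/9$ against anything else. So $v\ge1/9$. A strategy with usage $p_0$ earns at most $1-2p_0$ against Scissors, so $p_0\le4/9$. Thus $\Gamma\le4<e^3/4$, and (1) gives the claim. ∎

### 5.2 Dynamite With Two Draws

Our main result is that a slightly less capable Dynamite can already be, up to a constant, as hard to price as any.

**Theorem 5.** *Every Dynamite with $k<n$ in a balanced $n$-move game has*

$$\sigma\ge\frac{2-o(1)}{n\ln n}.$$

*For every large $n\equiv3\pmod 8$, there are an $n$-move many-to-many game and a Dynamite with one loss, two draws, and $n-3$ wins for which*

$$\sigma=O\Big(\frac1{n\ln n}\Big).$$

For the lower bound we use the determinant estimate of [6]. By the Shapley–Snow theorem [10], $v=\det B/(\mathbf 1^{\mathsf T}\operatorname{adj}(B)\mathbf 1)$ for some square submatrix $B$ of the payoff matrix. The numerator is a nonzero integer. Up to sign, the denominator is the determinant of $B$ bordered by ones, with a zero in the corner. Hadamard's inequality gives $\Gamma\le1/v\le(n+1)^{(n+1)/2}$, and (1) applies.

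Appendix D constructs the matching games. They spread Dynamite's value over order $n\log n$ different scales of price. That value is extremely small, as it must be: by (1), any game with such a small share has $v\le n^{-\Omega(n)}$.

## 6 Conclusions

In this model, low usage does not by itself prevent a seller from being paid in full. Revenue is lost when raising the price brings obsolete moves back into play and reduces the need for Dynamite. Depending on the structure of the competition, the worst-case share is a constant, of order $1/\log n$, or of order $1/(n\log n)$. A count of Dynamite's wins is therefore a poor guide to how well it can be sold.

We have not determined the best constants in Theorems 4 and 5, or the many-to-many case with one loss and exactly one draw. We have also not considered a seller who supplies both competitors.

## Appendix A: The Demand for Dynamite

We prove Theorem 1. The holder maximizes the payoff guaranteed before fees minus $c$ times the usage. This is a linear program with $c$ only in its objective. So $V$ is convex, nonincreasing, and piecewise linear. Its left derivative at $c>0$ is $-p(c)$, and its right derivative at zero is $-p_0$. For $0<\eta<1$, convexity gives

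$$c\,p(c)\le\frac{V((1-\eta)c)-V(c)}{\eta}. \tag{3}$$

Uniform play shows that $V(c)=0$ for $c\ge\bar d$. Conversely, if $V(c)=0$, the opponent has a strategy $q$ with $Aq\le0$ and $d\cdot q\le c$. The entries of $Aq$ sum to zero, so $Aq=0$, $q$ is uniform, and $c\ge\bar d$. Thus $p$ is positive exactly on $(0,\bar d]$, and $v=\int_0^{\bar d}p(c)\,dc$. Since $p$ is nonincreasing, $0<R\le v\le p_0\bar d$. Also

$$v\le\int_0^{\bar d}\min\{p_0,R/c\}\,dc=R\Big(1+\ln\frac{p_0\bar d}{R}\Big),$$

which rearranges to (1).

Before fees, a strategy with usage $p$ earns $p\bar d$ on average over the opposing moves. If it is optimal at price zero and earns $v$ against each of them, then $v=p\bar d\ge p_0\bar d$. So $\Gamma=1$ and $\sigma=1$.

Conversely, suppose $c\,p(c)=v$. The integral formula forces $c=\bar d$. A strategy that is optimal at this price with usage $p(\bar d)$ guarantees $\bar d\,p(\bar d)=v$ before fees, so it is also optimal at price zero. Its average payoff is $v$ as well, so it earns exactly $v$ against every move. ∎

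## Appendix B: Equilibrium for Consecutive Wins

We prove Theorem 2. For $k\le m\le n$, take the holder's strategy from [1]. It gives Dynamite weight $m$ and gives $a_i$ weight

$$x_i=m+i(m-k)\quad(1\le i\le k-1),\qquad x_i=k(m-i)_+\quad(k-1\le i\le n).$$

The total weight is $km(m-k+2)/2$. With $x_0=x_n=0$, the payoff against $b_j$ is $x_j-x_{j-1}+md_j$. This equals $m-k$ for $j\le m$ and $m$ for $j>m$. So the strategy guarantees the $m$th line in (2).

For real $h\ge k$, give the opponent weights $f_j=(h-j)_+$, and put $m=\min\{n,\lfloor h\rfloor\}$. These weights vanish for $j>m$. Each $a_i$ earns at most $1$ against them, with equality for $i<m$. Dynamite nets exactly $1$ at the price

$$c(h)=\frac{d\cdot f-1}{\mathbf 1\cdot f}.$$

So the two strategies form an equilibrium at that price. The function $c(h)$ is continuous, is negative at $h=k$, and tends to $\bar d$. This proves (2).

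Write $\ell=m-k$. At price zero the $m$th line has height

$$v_m=\frac2k\cdot\frac{\ell}{(\ell+2)(\ell+k)}\le\frac{2}{k(\sqrt k+\sqrt2)^2}\le\frac{2}{k(k+6)}.$$

For $m<n$, lines $m$ and $m+1$ are both optimal at the price $c(m+1)=\frac{\ell(\ell+1)-2k}{m(m+1)}$, and line $m+1$ is better beyond it. The revenue from line $m$ at that price is

$$R_\ell=\frac2k\cdot\frac{\ell(\ell+1)-2k}{(\ell+2)(\ell+k)(\ell+k+1)}.$$

Line $n$ yields revenue $v_n$ at price $\bar d$. Hence $R=\max\{v_n,R_0,\dots,R_{n-k-1}\}$.

If $n\le2k+2$, then $v_n/v_m\ge m/n\ge1/2$ for every $m>k$, so $\sigma\ge1/2$. Otherwise $\ell=k+2$ is available, and

$$\sigma\ge\frac{k+6}{k+4}\cdot\frac{k^2+3k+6}{4k^2+10k+6}>\frac14 .$$

In the stated limit, taking $\ell=\lfloor\sqrt k\rfloor$ shows that $v\sim2/k^2$, while $v_n\sim2/(kn)$. Also

$$R_\ell\le\frac{2\ell}{k(\ell+k)^2}\le\frac1{2k^2},$$

with $R_\ell\sim1/(2k^2)$ exactly when $\ell\sim k$. That choice is available when $\theta>2$, and its price tends to $1/4$. The limits follow. ∎

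## Appendix C: Equilibrium for Scattered Wins

We prove Theorem 3.

### C.1 The Guarantee

Give Dynamite weight $1$ and give $a_j$ weight $x_j\ge0$. These weights guarantee $\lambda$ exactly when $x_j\ge x_{j-1}+\lambda-d_j$ for every $j$ modulo $n$. Summing shows that $\lambda\le\bar d$. For such $\lambda$, as in Lindley's recursion [11], the least solution is

$$x_j(\lambda)=\max_{0\le l<n}\ \sum_{i=j-l+1}^{j}(\lambda-d_i).$$

Indeed, iterating the inequalities shows that every solution is at least this large. It is itself a solution because the sum around the full cycle is nonpositive. With $X(\lambda)=\sum_jx_j(\lambda)$,

$$V(c)=\max_{0\le\lambda\le\bar d}\frac{\lambda-c}{1+X(\lambda)}\qquad(0\le c\le\bar d). \tag{4}$$

The function $X$ is piecewise linear. Each breakpoint, like the endpoint $\bar d$, is the mean of $d$ over a cyclic interval. The ratio in (4) is monotone on each piece, so at $c=0$ it is maximized at a positive such mean.

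If the interval has length $l$ and sum $e\ge1$, then $l-e\le k$. Hence $\lambda=e/l\ge1/(k+1)$. The corresponding usage is $v/\lambda$, so $\Gamma\le p_0/v\le k+1$.

### C.2 A Matching Arrangement

Put $T=n/\ln n$, $s_0=\ln n-4\ln\ln n$, and $t_0=T/\sqrt{s_0}$. Define

$$\phi(s)=\tfrac12e^{-s}(1+s),\qquad \kappa(t)=\big(\phi(T^2/t^2)-\phi(s_0)\big)_+,\qquad \psi(t)=t\kappa(t),$$

with $\kappa(0)=0$. The function $\kappa$ is continuous, nondecreasing, and zero on $[0,t_0]$. For $t>t_0$ and $s=T^2/t^2$,

$$0\le\psi'(t)\le\tfrac12e^{-s}(1+s+2s^2)\le\tfrac72e^{-3/2}<1 .$$

Define Dynamite by $d_1+\dots+d_j=\lfloor\psi(j)\rfloor-1$ for $1\le j\le n$. For large $n$, this gives $d_1=-1$ and $d_j\in\{0,1\}$ otherwise. Also $0<\bar d\le\kappa(n)\le1/2$ and $\bar d=\kappa(n)-O(1/n)$. In particular, $n/2\le k<n$.

Fix $0\le\lambda\le\bar d$ and let $Y(t)=t(\lambda-\kappa(t))$. The sum of $\lambda-d$ over an interval $(i,j]$ is $Y(j)-Y(i)+O(1)$. Once $Y$ becomes negative it is nonincreasing, so $\min_{0\le i\le j}Y(i)=\min\{0,Y(j)\}$. Since $Y(n)\le0$, wrapping around the cycle adds at most $O(1)$. Thus $x_j(\lambda)=Y(j)_++O(1)$. As $Y$ is $1$-Lipschitz,

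$$X(\lambda)=\int_0^n t(\lambda-\kappa(t))_+\,dt+O(n).$$

Let $S(c)=T^2V(c)/2$. By (4), for $s>0$ we have $S(c)>s$ exactly when $c<C(s)$, where

$$C(s)=\max_{0\le\lambda\le\bar d}\Big[\lambda-\frac{2s}{T^2}(1+X(\lambda))\Big].$$

Take $1/\ln^2n\le s\le s_0$ and $h=T/\sqrt s\in[t_0,n]$. The integral above is at least $\int_0^ht(\lambda-\kappa(t))\,dt$, with equality at $\lambda=\kappa(h)$. Replacing that $\lambda$ by $\min\{\kappa(h),\bar d\}$ loses $O(1/n)$. Therefore

$$C(s)=C_0(s)+O(\ln^3n/n)=C_0(s)+o(e^{-s_0}),$$

where

$$C_0(s)=\frac2{h^2}\int_0^h\psi(t)\,dt=\tfrac12\big(e^{-s}-e^{-s_0}(1+s_0-s)\big).$$

Here we used that $\frac14t^2e^{-T^2/t^2}$ has derivative $t\,\phi(T^2/t^2)$.

Use the last expression to define $C_0$ on all of $[0,s_0]$. Let $S_0$ be its inverse, extended by zero for $c\ge C_0(0)$. Since $C_0'(s_0)=0$ and $C_0''\ge e^{-s_0}/2$, the function $C_0$ falls by at least $\varepsilon^2e^{-s_0}/4$ over any interval of length $\varepsilon$. For fixed $\varepsilon$, this exceeds the error in our estimate of $C$.

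Dynamite never wins against the opposing weights $(t_0-j)_+$, so those weights show that $S(0)\le s_0+o(1)$. Together, these facts give $S(c)=S_0(c)+o(1)$ uniformly in $c\ge0$.

Finally, $C_0\le|C_0'|$, which means that $-cS_0'(c)\le1$. For fixed $\eta$, (3) now gives

$$R\le\frac2{T^2}\cdot\frac{-\ln(1-\eta)+o(1)}{\eta}.$$

Since $\eta$ is arbitrary, $R\le(2+o(1))/T^2$. Meanwhile $v\sim2s_0/T^2$. So $\sigma\le(1+o(1))/\ln n$, matching C.1. ∎

## Appendix D: A Many-to-Many Game That Is Hard to Price

We prove the second half of Theorem 5. We first describe $N$ opposing responses using only $O(\sqrt N)$ inequalities. We then evaluate those inequalities with $O(N/\log N)$ simple gates and turn the gates into moves. The responses become safe for the opponent one after another as the price rises, each lowering the value only slightly.

Let $w$ be a large integer, $N=w^2$, and $\rho=2^w$. Norms are maximum norms, and $O^*(\cdot)$ hides a factor bounded by a fixed power of $N$.

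### D.1 Many Responses From Few Inequalities

The idea of letting well-separated parts of a curve share inequalities comes from work on extended formulations [12, 13].

Use six variables $\xi=(u,s,y,X,Y,Z)$. For $t=wj+i$ with $0\le i,j<w$, put

$$y_t=2^i\rho^{3j},\qquad \xi_t=(1,\ N+3-t,\ y_t,\ \rho^j,\ i\rho^j,\ 2^i\rho^j).$$

Then $y_0=1$, $y_{t+1}\ge2y_t$, and $\|\xi_t\|\le2^{3N}$. The *tests* are the following $5w+12$ linear forms.

- **(I)** For $0\le j<w$, $\theta\in\{1,\rho\}$, and $\eta\in\{0,w\}$, the form
$$\rho^{-3j}y-\rho^{-j}Z-\theta\big[(N+3-wj-\eta)u-s-\rho^{-j}(Y-\eta X)\big].$$
- **(II)** For $0\le i<w$, the form $Z-2^i(Y-iX)$.
- **(III)** For each of the six variables $z$, the forms $z$ and $2^{3N}u-z$.

**Lemma 6.** *Every test is nonnegative at every $\xi_t$. If $\varepsilon\ge0$ and every test is at least $-\varepsilon$ at $\xi$, then*

$$s\ge(N+3-t)u-y/y_t-2\varepsilon\qquad(0\le t<N). \tag{5}$$

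*Proof.* Nonnegativity is clear for (III). For (II) it follows from $2^a\ge a$. At $\xi_{wj+i}$, a test (I) with index $j-\Delta$ equals

$$2^i(\rho^{3\Delta}-\rho^\Delta)-\theta\big[w\Delta+(i-\eta)(1-\rho^\Delta)\big].$$

This is zero for $\Delta=0$. For $\Delta<0$, the first term is at least $-1$ and the bracket is at most $-1$. For $\Delta>0$, the bracket is at most $2w\rho^\Delta$ and the first term is at least $\rho^\Delta(\rho^2-1)\ge2w\rho^{\Delta+1}$.

Expression (I) is affine in each of $\theta$ and $\eta$. So its value at $(\theta,\eta)=(2^i,i)$ is a convex combination of four tests. Adding $\rho^{-j}$ times test (II) gives

$$\rho^{-3j}y-2^i[(N+3-t)u-s]\ge-2\varepsilon,$$

which implies (5). ∎

### D.2 A Circuit for the Tests

A *circuit* is a square matrix $G$ with entries in $\{-1,0,1\}$, zero row sums, and $G_{ij}G_{ji}=0$ for all $i,j$. Its indices are *gates*, and $j$ is an *input* of $i$ if $G_{ij}\ne0$. Put $E=I-4G$. This matrix has odd determinant, so it is invertible. The equation $(Ex)_i=0$ says that gate $i$ carries four times the signed sum of its inputs.

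Let $m$ be the least power of $4$ that is at least $200N/\log_2N$. Put

$$\mu=64m,\qquad L=\lceil4N/\log_2\mu\rceil,\qquad Q=\mu^L\ge2^{4N}.$$

For large $N$ we have $24L\le m$. We now list the gates and their intended values $x(\xi)$, which are linear in $\xi$.

**Chains.** Each variable has a chain of *nodes*, running from a *source* to a *top*. The values grow by a factor $\mu$ along each link. Sources have no inputs. The ranges in Table 2 require $24L$ links in all.

**Table 2.** The values at the ends of each chain.

| Variable | Source | Top |
|---|---|---|
| $u$ | $Q^{-3}u$ | $Q^2u$ |
| $s$ | $Q^{-2}s$ | $Qs$ |
| $z\in\{y,X,Y,Z\}$ | $Q^{-3}z$ | $Qz$ |

**Links.** In the spirit of [7, 8], we use a Hadamard matrix to amplify cheaply. Assign each link $e$ its own column of the $m\times m$ Sylvester matrix $H$, so that the last link of the $u$ chain gets the column of ones.

Each link has a *relay* whose input is its lower node. There are also $m$ *mixers*. Mixer $a$ takes each relay $e$ as an input with sign $H_{ae}$. The upper node of link $e$ takes each mixer $a$ with sign $H_{ae}$. Since $H^{\mathsf T}H=mI$, the upper node carries $4^3m=\mu$ times the lower node.

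**Tests.** Each test is a sum of $O(\log N)$ terms $\pm4^az$ with $|a|\le3N/2+1$, allowing repetitions. For each term, a new path of between $1$ and $\log_4\mu$ gates from a node produces $4^{a-1}z$. One more gate takes these as signed inputs and carries the test.

**Base.** A path of two gates from the node $Q^{-1}u$ ends at the *base* gate, which carries $16Q^{-1}u$. The base is not an input of any gate.

**Zero gates.** Add at least as many further gates as we have so far, with no inputs and value zero. They do not count as sources. Use them as extra signed inputs to make every row of $G$ sum to zero.

Before the zero gates, there are $O(m+w\log^2N)=O(N/\log N)$ gates. Given a large $n\equiv3\pmod8$, we can therefore take $N=\Theta(n\log n)$ and pad the total to the even number $\nu=(n-3)/4$.

By construction, $Ex(\xi)$ equals $x(\xi)$ at the six sources and vanishes elsewhere. Also $x(\xi_t)\ge0$. Given Lemma 6, only the mixers need checking. In each mixer, the lower node $Q^2/\mu$ of the last $u$ link enters with a positive sign. It outweighs all other lower nodes together, which total at most $Q^2/(\mu(\mu-1))+O^*(Q^{7/4})$.

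**Lemma 7.** *If $x$ vanishes at the tops and $|(Ex)_i|\le\varepsilon$ away from the sources, then $\|x\|=O^*(\varepsilon)$. If $\delta$ vanishes at the sources and $|(E^{\mathsf T}\delta)_i|\le\varepsilon$ away from the tops, then $\|\delta\|=O^*(\varepsilon)$.*

*Proof.* In the first statement, the zero gates have size at most $\varepsilon$. On each link, the upper node equals $\mu$ times the lower node plus $O^*(\varepsilon)$. Working down from the tops, all nodes are $O^*(\varepsilon)$, and then so are the relays and mixers. Each path multiplies by at most $\mu$, so the remaining gates are $O^*(\varepsilon)$ too.

Thus deleting the source rows and top columns of $E$ leaves a square matrix whose inverse has entries $O^*(1)$. Transposing gives the second statement. ∎

### D.3 From Gates to Moves

Let

$$C=\begin{pmatrix}0&1&1&-1\\-1&0&1&1\\-1&-1&0&1\\1&-1&-1&0\end{pmatrix},\qquad
\begin{aligned}\alpha&=(1,1,-1,-1)^{\mathsf T},\\ \beta&=(1,-1,1,-1)^{\mathsf T},\\ \gamma&=(1,-1,-1,1)^{\mathsf T},\\ \tau&=\alpha-2\beta.\end{aligned}$$

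The vectors $\mathbf 1,\alpha,\beta,\gamma$ are orthogonal, and

$$C\mathbf 1=\alpha,\qquad C\tau=-\mathbf 1,\qquad C\beta=\gamma,\qquad C\gamma=-2\alpha-\beta .$$

Put $S_{ij}=\operatorname{sign}(j-i)$ if $G_{ij}=G_{ji}=0$, and $S_{ij}=0$ otherwise. Form a tournament $A^0$ with a block of four moves for each gate and one further move $o$:

$$A^0_{ii}=C,\qquad A^0_{io}=-\alpha,\qquad A^0_{oi}=\alpha^{\mathsf T},$$

$$A^0_{ij}=-G_{ij}\alpha\mathbf 1^{\mathsf T}+G_{ji}\mathbf 1\alpha^{\mathsf T}+S_{ij}\gamma\gamma^{\mathsf T}\qquad(i\ne j).$$

Exactly one of the last three terms is nonzero, so there are no draws off the diagonal. Write block $i$ of a vector $f^0$ as

$$(f_o+x_i)\mathbf 1+\delta_i\tau+b_i\beta+e_i\gamma .$$

Since $G\mathbf 1=0$, block $i$ of $A^0f^0$ is

$$(Ex-2e)_i\,\alpha-(E^{\mathsf T}\delta)_i\,\mathbf 1-e_i\,\beta+(b+4Se)_i\,\gamma, \tag{6}$$

and its entry at $o$ is $4\sum_i\delta_i$. In particular, $A^0\mathbf 1=0$.

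Let $\chi$ be $-1$ on the block of the node $Q^{-1}y$ and on the blocks of $\nu/2-1$ zero gates. Let it be $+1$ on all other moves, so that $\chi\cdot\mathbf 1=1$. Adding two last moves gives a regular tournament with $n$ moves:

$$A=\begin{pmatrix}A^0&-\chi&\chi\\ \chi^{\mathsf T}&0&-1\\-\chi^{\mathsf T}&1&0\end{pmatrix}.$$

Dynamite loses to the last move. It draws against the next-to-last move and against one move in the base block. It defeats everything else, so $d\cdot\mathbf 1=n-4$.

Let $g^0(\xi)$ have blocks $x_i(\xi)\mathbf 1$ and vanish at $o$. Extend it to $g(\xi)$ by giving each of the last two moves weight

$$\chi\cdot g^0(\xi)=4\sum_ix_i(\xi)-8Q^{-1}y.$$

Then $g(\xi_t)\ge0$. By (6), $\|Ag(\xi)\|$ is the largest absolute source value of $x(\xi)$. Also

$$d\cdot g(\xi)=8Q^{-1}(y-2u),\qquad \mathbf 1\cdot g(\xi)=Wu+O^*(Q\|\xi\|), \tag{7}$$

where $W=O^*(Q^2)$ is the coefficient of $u$. The top of the $u$ chain gives $\mathbf 1\cdot g(\xi_0)\ge4Q^2$, so $W\ge Q^2$.

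The next lemma describes all opposing weights that the original moves cannot exploit by more than $1$.

**Lemma 8.** *If $f\ge0$ and $Af\le\mathbf 1$, then $f=f_o\mathbf 1+g(\xi)+h+h'$, where*

1. *every test at $\xi$ is at least $-f_o-O^*(1)$, and $s=O^*(Q^2)$;*
2. *$\|h\|=O^*(1)$;*
3. *$\mathbf 1\cdot h'=d\cdot h'=0$ and $\|Ah'\|=O^*((1+f_o)Q^{-3})$.*

*Proof.* The entries of $Af$ sum to zero, so $\|Af\|\le n$. Let $f^0$ be $f$ without its last two entries. The last two rows of $A$ show that those entries are within $n$ of $\chi\cdot f^0$, so $\|A^0f^0\|\le3n$. By (6), the vectors $e$, $b$, $Ex$, and $E^{\mathsf T}\delta$ are all $O^*(1)$.

Choose $\xi$ so that $x(\xi)$ agrees with $x$ at the tops. Lemma 7 gives $\|x-x(\xi)\|=O^*(1)$. The mean of block $i$ is $f_o+x_i\ge0$, which bounds the tests. At a source, $x_i=(Ex)_i=O^*(1)$, so $s=O^*(Q^2)$. Since $\tau$ has entries of both signs, $f\ge0$ also forces $|\delta_i|\le f_o+O^*(1)$ at each source.

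Define $\delta'$ by specifying $E^{\mathsf T}\delta'$. At the top of each chain, it equals the source entry of $\delta$ divided by the chain's total amplification, which is at least $Q^3$. Elsewhere it is zero. Thus

$$\|E^{\mathsf T}\delta'\|=O^*((1+f_o)Q^{-3}).$$

The identity $\delta'\cdot Ex(\xi')=(E^{\mathsf T}\delta')\cdot x(\xi')$, valid for all $\xi'$, shows that $\delta'$ agrees with $\delta$ at the sources. So $\|\delta-\delta'\|=O^*(1)$ by Lemma 7. Since the base is not an input, $\delta'_{\rm base}=(E^{\mathsf T}\delta')_{\rm base}=0$.

Let $h'$ have blocks $\delta_i'\tau$ and vanish on the other three moves. Its blocks sum to zero and its base block vanishes, so $\mathbf 1\cdot h'=d\cdot h'=0$. Equation (6) bounds $Ah'$ on the blocks. Its last two entries vanish, and its entry at $o$ obeys the same bound because all its entries sum to zero. The remainder $h$ is $O^*(1)$ by the estimates above. ∎

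### D.4 Comparing Prices

For $0\le t<N$, define

$$c_t=\frac{16(y_t-1)}{QW}.$$

Then $c_0=0$, $c_{t+1}\ge2c_t$, and $c_t\le16Q^{-9/4}<\bar d$.

**Lemma 9.** *For large $N$ and all $0\le t,t'<N$,*

$$V(c_{t'})\le\frac{N+4-t'}{N-t}\,V(c_t).$$

*Proof.* We convert an optimal opposing strategy at price $c_t$ into a good one at price $c_{t'}$. Write $\zeta$ for any quantity that is $O^*(Q^{-1/4})$. Such quantities are exponentially small in $N$.

Scale an optimal opposing strategy at $c_t$ to weights $f$ with total $F=1/V(c_t)$. Then $Af\le\mathbf 1$ and $d\cdot f\le1+c_tF$, and $F$ is the largest total that nonnegative weights satisfying these constraints can have. The weights $Q^2g(\xi_0)/(N+3)$ satisfy them, so $F\ge Q^4/N$.

Decompose $f$ by Lemma 8. Choose $\varepsilon=f_o+O^*(1)$, with $\varepsilon\ge f_o+1$, so that every test is at least $-\varepsilon$. Tests (III) give $\|\xi\|\le Q^{3/4}|u|+\varepsilon$. By (7),

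$$F=Wu+O^*(Q^{7/4}|u|+Q\varepsilon), \tag{8}$$

$$(n-4)f_o+8Q^{-1}(y-2u)\le c_tF+O^*(1). \tag{9}$$

Substituting (8) and $y\ge-\varepsilon$ into (9) gives $\varepsilon=O^*(1+Q^{-1/4}|u|+Q^{-1}\varepsilon)$. Hence $\varepsilon=O^*(1+Q^{-1/4}|u|)$. Since $F\ge Q^4/N$, equation (8) now forces

$$u>0,\qquad 1/u=O^*(Q^{-2}),\qquad \varepsilon=\zeta u,\qquad F=(1+\zeta)Wu .$$

Returning to (9) and using $f_o\ge0$,

$$y\le2u+2(y_t-1)(1+\zeta)u+O^*(Q)\le(2+\zeta)y_tu .$$

Lemma 6 therefore gives

$$s\ge(N-t)u. \tag{10}$$

In particular $u\le s=O^*(Q^2)$. It follows that $f_o=O^*(Q^{7/4})$ and $\|\xi\|=O^*(Q^{11/4})$.

Put $\lambda=s/(N+3-t')$, which is within a fixed power of $N$ of $Q^2$. Keeping the same correction $h$, define

$$f'=\lambda g(\xi_{t'})+h+\frac{\lambda}{nQ}\mathbf 1 .$$

The last term outweighs $h$, so $f'\ge0$. By (7), its total is $F'=(1+\zeta)W\lambda$.

We have $Af'-Af=Ag(\lambda\xi_{t'}-\xi)-Ah'$. The $s$ coordinates of $\lambda\xi_{t'}$ and $\xi$ agree, and the other five source values of their difference are $Q^{-3}O^*(Q^{11/4})=\zeta$. Lemma 8 gives $\|Ah'\|=\zeta$ as well. So no original move earns more than $1+\zeta$ against $f'$. Dynamite nets at most zero, because

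$$d\cdot f'\le\frac\lambda Q(8y_{t'}-15)+O^*(1)\le\frac{8\lambda}Q(y_{t'}-1)\le c_{t'}F' .$$

Using (10),

$$V(c_{t'})\le\frac{1+\zeta}{W\lambda}\le(1+\zeta)\frac{N+3-t'}{N-t}\,V(c_t).$$

For large $N$, this proves the lemma. ∎

### D.5 No Price Earns Much

Comparing with $c_0=0$ in Lemma 9 gives

$$V(c_t)\le\frac{N+4-t}{N}\,v\le\frac{5(N-t)}{N}\,v .$$

Suppose $c_{t-1}<c\le c_t$, and put $t'=\max\{t-2,0\}$. Then $c/2\ge c_{t'}$. By (3) with $\eta=1/2$ and Lemma 9,

$$c\,p(c)\le2\big(V(c_{t'})-V(c_t)\big)\le\frac{12}{N-t}\,V(c_t)\le\frac{60v}{N}.$$

If $c>c_{N-1}$, then $c\,p(c)\le2V(c_{N-2})\le12v/N$. Hence $\sigma\le60/N$. Since $N=\Theta(n\log n)$, this completes the proof of Theorem 5. ∎
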